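# The Cost of Octagon Analysis: Tight Conditional Bounds at Every Loop Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies the worst-case cost of a complete static analysis in the octagon abstract domain. The reference is Miné's original analyzer, which uses the standard widening and analyzes an inner loop afresh at each iteration of the enclosing loop. On programs with $N$ octagonal statements and fixed loop nesting depth $d$, it can be run with $O(N^{2d+3})$ arithmetic operations.

Under the Strong Exponential Time Hypothesis (SETH), this exponent cannot be lowered by any analyzer that is at least as precise and whose proofs attach one system of two-variable inequalities to each program point. Under the $\forall\exists$ variant of SETH, it cannot be lowered by any sound analyzer that is at least as precise. A single loop already gives the exponent five. With unbounded nesting and binary constants, it is NP-hard to distinguish the programs that the reference analyzer proves correct from those that actually fail, even with a bounded number of variables.

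## I. Introduction

The octagon domain [1] represents invariants $\pm x\pm y\le c$ over $n$ variables, and each of its operators costs $O(n^3)$. The article that introduced it leaves open how the resulting analysis scales to large programs.

The cost of the operators does not settle this question. A user only needs the verdict on an assertion. An analyzer might reach that verdict by sharing work between iterations, by avoiding matrices, or by an unrelated method. We ask how much time is needed to prove every assertion that the original analyzer proves. Under the hypotheses stated in Section II-C, the direct implementation with incremental closure has the optimal exponent at every fixed loop depth.

**Example.** In Figure 1, the constraint $x_i-y_j\le0$ at the loop head yields $t\le 2i+j$ after line 3. The widening discards the constraint that stands for $t\le0$, then the one for $t\le1$, and stops at $t\le 2$. In the same way, $O(n)$ variables make the analyzer try $n^2$ bounds in turn, and $d$ nested loops make it try $n^{2d}$. We will use each of these trials to test $n^3$ assignments of a Boolean formula.

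```
1  assume x0 ≤ y0, x0 ≤ y1, x1 ≤ y0, x1 ≤ y1;
2  while ? do
3     t := ?;  assume t ≤ x0, t ≤ x1+2, y0 ≤ 0, y1 ≤ 1;
4     t := t+1;  assume t ≤ 2;
5     x0 := t;  x1 := t-2;  y0 := 0;  y1 := 1
6  done
```
*Fig. 1. The widening searches for the first stable bound on $t$.*

## II. Previous Work

### A. Faster Octagons.

A strongly closed matrix can be updated in quadratic time when one constraint is added [2], [3]. The closure itself has been simplified, and extended to integers in cubic time [4]. Implementations also use variable packing [5], decomposition [6] and sparsity [7]. Strategy iteration [8], [9] replaces the widening altogether.

### B. Lower Bounds.

The closest hardness results concern best invariants, or the existence of invariants. Precise interval analysis is at least as hard as parity games [10]. Template analysis with succinctly represented transitions is complete for the second level of the polynomial hierarchy [11]. The existence of polyhedral invariants is undecidable [12]. These results do not show that the precision of a widening-based analyzer is expensive, since such an analyzer may miss invariants that exist. Conditional polynomial lower bounds are known for other kinds of analysis, such as flow analysis [13] and pointer analysis [14].

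### C. Our Contribution.

Consider analyzers that prove every program proved by the analyzer of [1]. Call one a *two-variable analyzer* if its proofs consist of one system of two-variable linear inequalities per program point. For programs of length $N$ and fixed depth $d$, we prove the following bounds, for every $\varepsilon>0$.

| Analyzer | Cost | Assumption |
|---|---|---|
| that of [1] | $O(N^{2d+3})$ arithmetic operations | none |
| any two-variable analyzer | not $O(N^{2d+3-\varepsilon})$ time | SETH |
| any sound analyzer | not $O(N^{2d+3-\varepsilon})$ time | $\forall\exists$-SETH (SETH if $d=0$) |
| any sound analyzer | not $O(N^{2d+1-\varepsilon})$ time | SETH |

For unbounded depth and binary constants, no such sound analyzer runs in polynomial time unless P = NP, even with a bounded number of variables.

Several ingredients are borrowed. Splitting the variables of a formula into groups and listing their assignments is Williams's technique [15]. Our loops imitate widening with thresholds [5], and they eliminate candidate invariants as Houdini does [16]. Repeated folding is a familiar way to obtain exponentially many oscillations [17]. The median argument in Section VI-B is the usual one for majority operations [18].

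Section III defines the analysis and proves the upper bound. Section IV shows how to compute with upper bounds on variables. Section V turns nested widenings into an exhaustive search. Section VI builds the tests performed during that search. Section VII derives the lower bounds.

## III. Programs and Their Analysis

### A. Programs.

A *constraint* has the form $\pm x\pm y\le c$ or $\pm x\le c$. Statements are given by

```
S ::= skip | x := c | x := y + c | x := ? | assume g
    | S ; S | either S or S | while ? do S done
```

Here $g$ is a constraint, constants are integers, $y$ may be $x$, and `?` denotes nondeterminism. A program is a statement followed by one assertion, which is a constraint. Variables start with arbitrary values. The program *fails* if some execution using only integer values violates the assertion.

The *length* $N$ is the number of statements, and $n=O(N)$ is the number of variables. The *depth* is the maximal nesting of loops. In figures, "for all" denotes textual repetition and `choose` denotes a multiway `either`.

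### B. The Standard Analysis.

An *octagon* is a subset of $\mathbb Q^n$ defined by constraints. A nonempty octagon $O$ has a strongly closed matrix $O^\bullet$, whose entries are the suprema on $O$ of the forms $\pm x\pm y$ [1]. We write $O\models g$ if every point of $O$ satisfies $g$.

The *standard analysis* [1, Section VIII] maps $O$ to an octagon $S^\sharp(O)$ as follows.

- For an assignment or a guard, $S^\sharp(O)$ is the exact image of $O$.
- Sequences are composed.
- For `either`, the result is the smallest octagon containing both results. When both are nonempty, its strongly closed matrix is the entrywise maximum of theirs.
- For a loop with body $S$ and nonempty $O$, let $H_0=O^\bullet$ and $H_{i+1}=H_i\mathbin{\triangledown}S^\sharp(H_i)^\bullet$. The widening $\triangledown$ keeps exactly those constraints of $H_i$ that hold on $S^\sharp(H_i)$. If $H$ is the limit, the result is the join of $O$ and $S^\sharp(H)$.

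The empty octagon is mapped to itself. The analysis starts from $\mathbb Q^n$, and it *proves* the program if the final octagon satisfies the assertion.

Closing $H_0$ follows the widening theorem of [1]. In our lower bounds every loop directly follows a join, so its entry matrix is already strongly closed.

We will constantly use that basic statements are exact, and that a constraint which holds after every branch holds after the join. We also need the following fact.

**Theorem 1.** *If $O\models g$ and $S$ assigns no variable of $g$, then $S^\sharp(O)\models g$. In a loop, the widening never drops an entry whose variables are not assigned by the body.*

*Proof.* Use induction on $S$. Only loops need an argument. Consider an entry of $H_0$ whose variables are not assigned. If it is present in $H_i$, then $S^\sharp(H_i)$ satisfies it by induction, so it is present in $H_{i+1}$. It therefore holds on both arguments of the final join. Since $H_0$ is strongly closed, one such entry implies $g$. ∎

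### C. Upper Bound.

**Theorem 2.** *For fixed $d$, the standard analysis of a program of depth at most $d$ can be carried out with $O(Nn^{2d+2})$ arithmetic operations.*

*Proof.* Keep all matrices strongly closed, except the iterates $H_i$, of which we close a copy. Joins, `x := ?` and `x := x + c` preserve strong closure and cost $O(n^2)$. A guard costs $O(n^2)$ by incremental strong closure [2], [3]. Every other assignment is `x := ?` followed by two guards. This settles $d=0$.

Consider a loop of depth $d\ge1$ whose body has length $s$. The body assigns at most $\min(s,n)$ variables. By Theorem 1 there are $O(n\min(s,n))$ iterations. Their closures cost $O(sn\cdot n^3)$ in total. By induction, the analyses of the body cost $O(n^2\cdot sn^{2d})$. Both terms are $O(sn^{2d+2})$. Sum over the outermost loops. ∎

### D. Other Analyzers.

An *analyzer* is an algorithm that answers "proved" or "unknown". It is *sound* if it proves no failing program. Soundness over $\mathbb Z$, $\mathbb Q$ or $\mathbb R$ implies this condition. It *dominates* the standard analysis if it proves every program that the standard analysis proves.

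An *annotation* assigns a set of integer states to each program point. It must contain all states at the program entry and be closed under execution steps. Control passes from the point before a loop, or from the end of its body, either to the start of the body or to the point after the loop. The reachable integer states form an annotation.

An annotation is *two-variable* if each of its sets consists of the integer solutions of a system of linear inequalities with at most two variables each. A *two-variable analyzer* proves a program only if some two-variable annotation implies the assertion. This covers every analyzer that produces one inductive octagon per program point, whatever widening, integer tightening or fixpoint solver it uses.

## IV. Computing with Upper Bounds

Fix $m\ge0$. Suppose the analyzer knows that $t\le\tau$. We want it to evaluate a Boolean function of the digits of $\tau$. The obstacle is that loop-free analysis is monotone in $\tau$, while digits are not.

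### A. Monotone Circuits.

A *monotone circuit* is a sequence of the register instructions in Figure 2, with input register $t$. Every other register is written before it is read. The target of an instruction differs from its operands, and registers may be reused.

The circuit *computes $f$ on a set $I$ of integers* if, for each input $\tau\in I$, its output is $f(\tau)$ and every value that it doubles lies in $[0,2^m]$.

```
z ← c           z := c
z ← x + c       z := x + c
z ← min(x,y)    z := ?;  assume z ≤ x, z ≤ y
z ← max(x,y)    either z := x or z := y
z ← 2x          z := x;  w := x;
                for all 0 ≤ s ≤ m:
                   either skip or (z := z + 2^s;  w := w - 2^s);
                assume w ≥ 0
```
*Fig. 2. Instructions and their translations. The variable $w$ is reserved for doubling.*

In programs, `z ← f(t)` denotes the translation of a circuit that computes $f$ into $z$ and otherwise writes only scratch variables. We allow $z=t$.

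**Theorem 3.** *Suppose the circuit computes $f$ on $I$, and let $\tau\in I$.*

1. *If $O\models t\le\tau$, then the analysis of `z ← f(t)` from $O$ yields $z\le f(\tau)$.*
2. *From any integer state with $t=\tau$, some integer execution of `z ← f(t)` ends with $z=f(\tau)$.*

*Proof.* For 1, we show that each register is bounded above by its value in the circuit on input $\tau$. The first four instructions clearly preserve this. For doubling, suppose $x\le\beta$. The first two assignments give $z+w\le2\beta$. Both branches of each `either` preserve this constraint, and the last guard gives $z\le2\beta$.

For 2, choose the true minimum or maximum at each instruction. When doubling, take the second branch at the positions where $x$ has binary digit 1. ∎

### B. Folding Circuits.

A *folding circuit* has input $t$ and uses integer constants, addition of constants, negation, min and max. Its output need not be monotone. It becomes monotone when $t$ is added to it.

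**Theorem 4.** *Suppose a folding circuit with $s$ instructions and $\rho$ registers computes $f$. Then $t+f(t)$ and $t-f(t)$ are computed on the integers of $[0,2^m]$ by monotone circuits with $O(s+1)$ instructions, $O(\rho)$ registers and one doubling.*

*Proof.* Represent each value $\delta$ by the pair $(\delta^+,\delta^-)=(t+\delta,\;t-\delta)$. The input is represented by $(2t,0)$, and a constant $c$ by $(t+c,t-c)$. Adding $c$ gives $(\delta^++c,\;\delta^--c)$. Negation swaps the two components. The minimum of $\delta$ and $\eta$ is represented by
$$\big(\min(\delta^+,\eta^+),\ \max(\delta^-,\eta^-)\big),$$
and the maximum is dual. ∎

### C. Rounding and Decoding.

Write $\lfloor t\rfloor_B=B\lfloor t/B\rfloor$.

**Theorem 5.**

1. *For $B=2^s$ with $0\le s\le m$, a monotone circuit computes $\lfloor t\rfloor_B$ on the integers of $[0,2^m]$. Its translation has $O(m^2+1)$ statements and $O(1)$ variables.*
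2. *There is a bijection $\gamma:\{0,\dots,2^m-1\}\to\{0,1\}^m$, each coordinate of which has a folding circuit with $O(m)$ instructions and $O(1)$ registers.*

*Proof.* 1. Let $\rho_j(t)$ be the distance from $t$ to $2^j\mathbb Z$. On $[0,2^m]$ we have
$$\rho_m=\min(t,\,2^m-t),\qquad \rho_j=\min(\rho_{j+1},\,2^j-\rho_{j+1}).$$
So $\rho_j$ has a folding circuit with $O(m)$ instructions and $O(1)$ registers. If $t$ is a multiple of $2^{j-1}$, then $t-\rho_j(t)=\lfloor t\rfloor_{2^j}$. Apply Theorem 4 and compose these maps for $j=1,\dots,s$. The result of each map stays in $[0,2^m]$.

2. We use the reflected Gray code. Put $\delta_m=t$, and for $j=m-1,\dots,0$ put
$$\gamma_j=\max\big(0,\min(1,\ \delta_{j+1}-2^j+1)\big),\qquad \delta_j=\min(\delta_{j+1},\ 2^{j+1}-1-\delta_{j+1}).$$
The map $\delta_{j+1}\mapsto(\gamma_j,\delta_j)$ is a bijection from $\{0,\dots,2^{j+1}-1\}$ onto $\{0,1\}\times\{0,\dots,2^j-1\}$. ∎

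## V. Searching by Widening

Let $r\ge1$, $M=2^r$, $K=M^2$ and $m=2dr$, so that $2^m=K^d$. Let $T=\{0,\dots,2^m-1\}$.

**Definition 1.**

1. A *step* is a loop-free statement $S$ such that, for all $\tau\in T$, $O\models t\le\tau$ implies $S^\sharp(O)\models t\le\tau+1$.
2. A *barrier* of $S$ is a $\tau\in T$ such that $O\models t\le\tau$ implies $S^\sharp(O)\models t\le\tau$.
3. The step *advances* in an annotation if the following holds for all $\tau\in T$: whenever the set before it contains a state with $t=\tau$, the set after it contains a state with $t=\tau+1$.

Figure 3 builds a program $\mathrm{Search}(S)$ around one copy of $S$. All levels use the same variables. The program has depth $d$ and, apart from $S$, has $O(1+d(M+m^2))$ statements and $O(M)$ variables.

```
Search(S):  t := 0;  Loop(d);  assert t ≤ 2^m - 1
Loop(0):    S

Loop(l), for l ≥ 1, with B = K^(l-1), 0 ≤ i ≤ M, 0 ≤ j < M:
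1  e := t;
2  either (all x_i := t;  all y_j := 0)
   or     (h := ?;  all x_i, y_j := ?;
           assume all x_i ≤ h, all h ≤ y_j;  h := ?);
3  while ? do
4     Load;  assume t ≤ e + (K-1)B;
5     Loop(l-1);
6     t ← ⌊t⌋_B;   e ← ⌊t-1⌋_(KB);
7     all x_i := t - MiB;  all y_j := jB
8  done;
9  Load

Load:  t := ?;  assume all t ≤ x_i + MiB, all y_j ≤ jB
```
*Fig. 3. The search program.*

Line 2 creates one candidate bound for each pair $(i,j)$, and its second branch erases every other constraint on $x$ and $y$. The rounding in line 6 makes a bound found at one level stable at the coarser levels.

**Theorem 6.** *Let $S$ be a step.*

1. *If $S$ has a barrier, the standard analysis proves $\mathrm{Search}(S)$.*
2. *If $S$ advances in an annotation of $\mathrm{Search}(S)$, the final set of that annotation contains a state violating the assertion.*

*Proof of 1.* Let $\tau$ be a barrier. We prove the following claim by induction on $\ell$.

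> Suppose the maximum of $t$ on $O$ is exactly $\sigma$, where $\sigma$ is a multiple of $K^\ell$ and $0\le\sigma\le\tau$. Then $\mathrm{Loop}(\ell)^\sharp(O)\models t\le\min(\sigma+K^\ell,\tau)$.

The case $\ell=0$ is Definition 1. The case $\ell=d$, $\sigma=0$ gives the result.

Let $\ell\ge1$. Give the constraint $x_i-y_j\le\sigma$ the number $Mi+j$, and put
$$\kappa=\min\big(K,\ \lfloor(\tau-\sigma)/B\rfloor\big).$$

In the first branch of line 2, the maximum of $x_i-y_j$ is $\sigma$. In the second branch it is $0$, and these are the only finite nontrivial entries that involve some $x_i$ or $y_j$. Hence the nontrivial constraints of $H_0$ that involve these variables are exactly the numbered ones. Moreover, the maximum of $e$ on $H_0$ is $\sigma$.

We show that every iterate $H$ keeps both $e\le\sigma$ and constraint number $\kappa$. Suppose $H$ has them. Let $\mu\le\kappa$ be the least number still present, and put
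$$\sigma'=\sigma+\min(\mu,K-1)B.$$

*The maximum of $t$ after line 4 is exactly $\sigma'$.* A numbered constraint that is present gives
$$t\le x_i+MiB\le\sigma+y_j+MiB\le\sigma+(Mi+j)B.\tag{1}$$
Together with the last guard of line 4, this gives $t\le\sigma'$. Conversely, $H$ contains $H_0$, so it has a point with $e=\sigma$. Change this point by setting $x_i=\sigma'-MiB$ and $y_j=jB$. It satisfies all constraints numbered $\mu$ or more, so it still lies in $H$. It passes line 4 with $t=\sigma'$.

The number $\sigma'$ is a multiple of $B$, and $0\le\sigma'\le\sigma+\kappa B\le\tau$. By induction, line 5 yields
$$t\le\min(\sigma'+B,\tau)\le\min(\sigma+KB,\tau).$$
By Theorem 3, the first rounding then yields $t\le\sigma+\kappa B$. In particular $t\le\sigma+KB$, where $1\le\sigma+KB\le2^m$. The second rounding therefore yields
$$e\le\lfloor\sigma+KB-1\rfloor_{KB}=\sigma.$$
After line 7 we have $x_i-y_j\le\sigma$ for $Mi+j=\kappa$. Both constraints thus survive the widening.

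Constraint $\kappa$ holds on both arguments of the join that ends the loop. By (1), line 9 yields $t\le\sigma+\kappa B\le\min(\sigma+K^\ell,\tau)$.

*Proof of 2.* We show by induction on $\ell$ that, if the set before $\mathrm{Loop}(\ell)$ contains a state with $t=\sigma\in T$, where $K^\ell$ divides $\sigma$, then the set after it contains a state with $t=\sigma+K^\ell$. For $\ell=0$ this is the hypothesis.

For $\ell\ge1$, call a state *$\kappa$-ready* if
$$e=\sigma,\qquad x_i\ge\sigma+\kappa B-MiB\ \text{ for all } i,\qquad y_j\le jB\ \text{ for all } j.$$
From such a state, `Load` can set $t=\sigma+\kappa B$.

The first branch of line 2 produces a $0$-ready state. If $\kappa<K$, a $\kappa$-ready state passes line 4 with $t=\sigma+\kappa B\in T$. By induction, the set after line 5 contains a state with $t=\sigma+(\kappa+1)B$. By Theorem 3, line 6 can keep this value of $t$ and set $e=\sigma$. Line 7 then produces a $(\kappa+1)$-ready state.

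So a $K$-ready state occurs at the end of the body, and line 9 can set $t=\sigma+KB$. Taking $\ell=d$ and $\sigma=0$ gives a final state with $t=2^m$. ∎

## VI. Testing Many Assignments in One Step

Let $\varphi$ be a CNF formula with clauses $1,\dots,D$. Split its variables into a group of size $m$ and three groups of size $r$. The first group receives the assignment $\gamma(\tau)$, and the others receive $a,b,c\in\{0,1\}^r$.

Let $F_0(\tau)$, $F_1(a)$, $F_2(b)$ and $F_3(c)$ be the sets of clauses that have no true literal in the respective group. Then
$$\varphi(\gamma(\tau),a,b,c)\text{ is true}\iff F_0(\tau)\cap F_1(a)\cap F_2(b)\cap F_3(c)=\emptyset.\tag{2}$$

Let $\chi_k(\tau)$ be $1$ if $k\in F_0(\tau)$, and $0$ otherwise. It is a minimum of the constant $1$ and of terms $\gamma_j$ or $1-\gamma_j$, so it has a small folding circuit. By Theorem 4, the two statements below have length $M\cdot\mathrm{poly}(m,D)$. Each of them treats all $M^3$ triples $(a,b,c)$.

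### A. Advancing When Some Triple Satisfies the Formula.

```
1  for all k:  p_k ← t + 1 - χ_k(t);  q_k := 0;
               either skip or (p_k := p_k + 1;  q_k := q_k + 1);
2  all u_a, v_b, U_k, V_k := ?;
   assume u_a ≤ t+1 for all a,
          u_a ≤ U_k for all a and k ∈ F1(a),
          V_k ≤ v_b for all b and k ∈ F2(b);
3  choose c:  assume U_k ≤ p_k, q_k ≤ V_k for all k ∈ F3(c);
4  choose a:  t := u_a;
5  choose b:  assume v_b ≤ 0
```
*Fig. 4. The statement $S_\exists$.*

**Theorem 7.** *The statement $S_\exists$ is a step, and for each $\tau\in T$:*

1. *If no triple satisfies $\varphi(\gamma(\tau),a,b,c)$, then $\tau$ is a barrier.*
2. *Otherwise, from every integer state with $t=\tau$, some integer execution ends with $t=\tau+1$.*

*Proof.* Start the analysis with $t\le\tau$. Line 2 gives $u_a\le\tau+1$ for all $a$, so $S_\exists$ is a step.

1. Line 1 gives $p_k-q_k\le\tau$ for all $k\in F_0(\tau)$. Fix $a$ and $b$. In branch $c$ of line 3, take $k$ in the intersection (2). Then
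$$u_a-v_b\le U_k-V_k\le p_k-q_k\le\tau.$$
So after line 3 we have $u_a-v_b\le\tau$ for all $a,b$. Line 4 gives $t-v_b\le\tau$ for all $b$, and line 5 gives $t\le\tau$.

2. Let $(a,b,c)$ be a satisfying triple. In line 1, compute $p_k$ exactly and take the second branch if and only if $k\notin F_2(b)$. In line 2, choose:

- $u_a=\tau+1$, and all other $u$ equal to $\tau$;
- $v_b=0$, and all other $v$ equal to $1$;
- $U_k=\tau+1$ if $k\in F_1(a)$, and $U_k=\tau$ otherwise;
- $V_k=q_k$.

The guards of line 2 hold. The inequality $U_k\le p_k$ fails only if $k\in F_0(\tau)\cap F_1(a)\cap F_2(b)$. By (2), no such $k$ lies in $F_3(c)$. So the execution can take branches $c$, $a$ and $b$, and it ends with $t=\tau+1$. ∎

### B. Advancing When No Triple Satisfies the Formula.

To use SETH itself, we need the opposite test. No single execution of the next statement checks all pairs $(a,b)$. A two-variable annotation, however, is forced to combine the executions that check them separately.

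```
1  z_0 := t;  z_k ← t + χ_k(t) for all 1 ≤ k ≤ D;  o := 0;
2  either skip
   or (o, z_0, ..., z_D := ?;  assume z_k ≤ o for all 0 ≤ k ≤ D);
3  all u_a, v_b, U_0, ..., U_D, V_1, ..., V_D := ?;
   assume U_0 ≤ z_0+1,  all u_a ≤ U_0,  all o ≤ v_b,
          u_a ≤ U_k for all a and clauses k ∉ F1(a),
          V_k ≤ v_b for all b and clauses k ∉ F2(b);
4  either (for all c: choose k ∈ F3(c):
              assume U_0 ≤ z_k, U_k ≤ z_0, o+1 ≤ V_k)
   or     (assume U_0 ≤ z_0)
   or     (assume o+1 ≤ v_b for all b);
5  t := ?;  assume all t ≤ u_a, all v_b ≤ 0
```
*Fig. 5. The statement $S_\forall$. Line 2 serves only to keep numbers short (Section VII-C).*

We assume that every $F_3(c)$ is nonempty. Otherwise $\varphi$ is satisfiable, and this is detected while building the program.

**Theorem 8.** *The statement $S_\forall$ is a step. Moreover:*

1. *If $\varphi$ is satisfiable, $S_\forall$ has a barrier.*
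2. *If $\varphi$ is unsatisfiable, $S_\forall$ advances in every two-variable annotation.*

*Proof.* Start the analysis with $t\le\tau$. Since $\tau\ge0$, after line 2 we have $z_0-o\le\tau$ and $z_k-o\le\tau+\chi_k(\tau)$. Line 3 gives $u_a-v_b\le\tau+1$, and line 5 then gives $t\le\tau+1$. So $S_\forall$ is a step.

1. Suppose $\varphi(\gamma(\tau),a,b,c)$ is true. Consider stage $c$ of the first alternative of line 4. By (2), each of its branches $k$ falls under one of these cases:
$$\begin{array}{ll}
k\notin F_0(\tau):& u_a\le U_0\le z_k\le o+\tau\le v_b+\tau;\\
k\notin F_1(a):& u_a\le U_k\le z_0\le o+\tau\le v_b+\tau;\\
k\notin F_2(b):& u_a\le z_0+1\le o+1+\tau\le V_k+\tau\le v_b+\tau.
\end{array}$$
Thus $u_a-v_b\le\tau$ holds after this stage, and the later stages preserve it. The second alternative gives $u_a\le z_0\le v_b+\tau$. The third gives $u_a\le o+1+\tau\le v_b+\tau$. So the constraint holds after line 4, and line 5 yields $t\le\tau$.

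2. Take a state with $t=\tau\in T$ in the set before $S_\forall$. Execute line 1 exactly and take `skip` in line 2. Let $A$ be the set after line 4. Call the conditions $u_a\ge\tau+1$ and $v_b\le0$ *goals*. We first show that any two goals hold together in some state of $A$.

For two goals on $v$, set all $u,U$ to $\tau$ and all $v,V$ to $0$, and take the second alternative. For two goals on $u$, set all $u,U$ to $\tau+1$ and all $v,V$ to $1$, and take the third.

For the goals on $u_a$ and $v_b$, choose:

- $u_a=U_0=\tau+1$, and all other $u$ equal to $\tau$;
- $v_b=0$, and all other $v$ equal to $1$;
- $U_k=\tau$ if $k\in F_1(a)$, and $U_k=\tau+1$ otherwise;
- $V_k=1$ if $k\in F_2(b)$, and $V_k=0$ otherwise.

The guards of line 3 hold. Since $\varphi$ is unsatisfiable, for each $c$ there is a $k$ in the intersection (2), and the three guards of that branch hold. So this state passes the first alternative.

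Next, $A$ is closed under coordinatewise medians of three states. Indeed, the median is monotone and commutes with affine maps of one variable. So if $\alpha x\le\eta-\beta y$ holds in three states, it holds in their median.

Now take a set of at least three goals, and suppose that each proper subset holds in some state of $A$. Omit three different goals in turn, and take the median of the three resulting states. Each goal bounds a single variable and holds in at least two of these states, so it holds in the median. By induction, some state of $A$ meets all goals. From that state, line 5 can set $t=\tau+1$. ∎

## VII. Precision and Cost

### A. Fixed Depth.

Running times refer to a word RAM. We use two hypotheses.

- **SETH** [19]: for every $\delta>0$ there is a $\lambda$ such that satisfiability of $\lambda$-CNF formulas with $\nu$ variables cannot be decided in time $O(2^{(1-\delta)\nu})$.
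- **$\forall\exists$-SETH** [20]: for every $0<\alpha<1$ and $\delta>0$ there is a $\lambda$ such that the same time does not suffice to decide $\forall X\exists Y\,\varphi$, where $\varphi$ is a $\lambda$-CNF formula with $\nu$ variables and $|X|=\lceil\alpha\nu\rceil$.

**Theorem 9.** *Fix $d\ge0$ and $\varepsilon>0$. Consider analyzers that dominate the standard analysis on programs of depth at most $d$ whose constants have $O(\log N)$ bits.*

1. *Under SETH, no such two-variable analyzer runs in time $O(N^{2d+3-\varepsilon})$.*
2. *Under $\forall\exists$-SETH if $d\ge1$, and under SETH if $d=0$, no such sound analyzer runs in time $O(N^{2d+3-\varepsilon})$.*
3. *Under SETH, no such sound analyzer runs in time $O(N^{2d+1-\varepsilon})$.*

*Proof.* We may assume $\varepsilon\le1$. Let $\varphi$ be a $\lambda$-CNF formula with $\nu$ variables and no repeated clauses, so that $D=\mathrm{poly}(\nu)$.

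For 1 and 2, put $r=\lceil\nu/(2d+3)\rceil$ and add unused variables to fill the groups of Section VI. Both search programs have length between $2^r$ and $2^r\mathrm{poly}(\nu)$, and can be built in time $2^r\mathrm{poly}(\nu)$. Their constants have $O(m+1)=O(\log N)$ bits. An analyzer with the stated running time handles them in time
$$2^{(1-\varepsilon/(2d+3))\nu}\,\mathrm{poly}(\nu).$$
The saving in the exponent does not depend on $\lambda$. It remains to check that the verdict decides the formula.

1. If $\varphi$ is satisfiable, the standard analysis proves $\mathrm{Search}(S_\forall)$ by Theorems 8 and 6, and so does the analyzer. Otherwise, by the same theorems, no two-variable annotation implies the assertion, and the analyzer answers "unknown".

2. Take $\alpha=2d/(2d+3)$. Put the universal variables in the first group and the existential ones in the other three. If $\forall X\exists Y\,\varphi$ is false, $S_\exists$ has a barrier, and the standard analysis proves $\mathrm{Search}(S_\exists)$. If it is true, $S_\exists$ advances in the annotation of reachable states, so the program fails. For $d=0$ there are no universal variables and the problem is satisfiability.

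3. For $d=0$ this follows from 2. For $d\ge1$, put $r=\lceil\nu/(2d+1)\rceil$ and use only the first and last groups. Let
$$f(t)=\min_{c}\ \max_{k\in F_3(c)}\chi_k(t),$$
where an empty maximum is $0$. On $T$, the function $f$ takes values in $\{0,1\}$, and $f(\tau)=0$ exactly when $\gamma(\tau)$ extends to a satisfying assignment.

By Theorems 3 and 4, `t ← t + f(t)` is a step of length $2^r\mathrm{poly}(\nu)$. It has a barrier if $\varphi$ is satisfiable, and it advances in every annotation otherwise. By Theorem 6, the analyzer decides satisfiability in time $2^{(1-\varepsilon/(2d+1))\nu}\mathrm{poly}(\nu)$. ∎

### B. Unbounded Depth.

**Theorem 10.** *There are a constant $n_0$ and a polynomial-time map from CNF formulas $\varphi$ to programs with at most $n_0$ variables and binary constants, such that:*

1. *if $\varphi$ is satisfiable, the standard analysis proves the program;*
2. *if $\varphi$ is unsatisfiable, the program fails.*

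*Hence, unless P = NP, no sound polynomial-time analyzer dominates the standard analysis on programs with $n_0$ variables and unbounded depth.*

*Proof.* Pad the number $m$ of variables of $\varphi$ to be even, and put them all in the first group. Take $r=1$ and $d=m/2$. Use the step `t ← t + f(t)` with $f=\max_k\chi_k$. Then $f(\tau)=0$ exactly when $\gamma(\tau)$ satisfies $\varphi$, and Theorems 3 and 6 give both implications.

The folding circuit for $f$ needs only $O(1)$ registers: keep one accumulator for the current clause and one for the maximum, and recompute each $\gamma_j$ when it is needed. The rounding circuits also use $O(1)$ registers, and all levels of Figure 3 share their variables. Since $M=2$, the number of variables is bounded. The program has polynomial length, and its constants have $O(m)$ bits. ∎

### C. Size of the Numbers.

Theorem 2 counts arithmetic operations, as [1] does, while Theorem 9 counts machine steps. On the programs that establish the exponent $2d+3$, the difference is only polylogarithmic.

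**Theorem 11.** *For fixed $d$ and $\lambda$, all finite matrix entries in the standard analysis of the programs used for Theorem 9.1 and 9.2 have $(\log N)^{O(1)}$ bits.*

*Proof.* All entries are dyadic rationals. We bound their magnitude and their common denominator. Strong closure is a shortest-path closure followed by one pass of averaging [4]. So a run of consecutive guards, or the closure of a widened matrix, adds $O(\log N)$ bits.

A run of consecutive assignments also adds $O(\log N)$ bits. After it, each variable is a constant, or an old variable plus a constant, or a fresh arbitrary value plus a constant. A join only selects among existing entries. A widened matrix selects among the entries at the loop entry, so nothing accumulates along back edges.

Outside line 4 of Figure 5, a path without back edges meets only $(\log N)^{O(1)}$ runs. It remains to treat that line. Arrange its variables in the six layers
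$$u,\quad U,\quad z,\quad o,\quad V,\quad v.$$
Because of lines 2 and 3, every finite nontrivial entry that involves one of these variables bounds a variable of an earlier layer by a variable of a later layer. The guards of line 4 have the same form.

By induction over closures and joins, an entry between layers at distance $g$ is a sum of at most $g$ numbers, each of which is $0$, $\pm1$, or a bound on some $z_k-o$ obtained at line 2. Entries among the other variables do not change. Hence line 4 adds $O(1)$ bits in total. ∎

## VIII. Conclusion

At fixed depth $d$, the standard octagon analysis can be run with $O(N^{2d+3})$ arithmetic operations. Among analyzers that keep its precision, this exponent is optimal for two-variable analyzers under SETH, and for all sound analyzers under $\forall\exists$-SETH (SETH if $d=0$). Under these hypotheses, faster closure, sparse matrices and other fixpoint solvers cannot lower the exponent without losing some proof that the original analyzer finds. At unbounded depth and with binary constants, keeping all those proofs is NP-hard.

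These are worst-case results, and they are consistent with the good behavior of octagons on ordinary programs. For $d\ge2$ they concern the precision obtained by restarting inner loops, as in [1]. It remains open whether SETH alone gives the exponent $2d+3$ for arbitrary sound analyzers when $d\ge1$; we obtain $2d+1$.
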